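\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\WADD}{\mathrm{WADD}_{\bm d}}

\title{Quickest Detection of Growing Dynamic Anomalies:\\
A Short Proof of Asymptotic Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential detection of an anomaly that moves and grows in a sensor network is
revisited. Rovatsos, Veeravalli, Towsley and Swami showed that their
mixture-WD-CuSum test meets a prescribed mean time to false alarm and
asymptotically minimizes the delay along the worst path of the anomaly. Their
proof is a reduction to the theory of change detection under transient
dynamics. A short direct proof is given here, which needs neither the reduction
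nor that theory. The false alarm bound follows from Harris' inequality, the
lower bound on the delay from one change of measure, and the upper bound from
one Chernoff bound. All anomaly sizes and all scalings of the phase durations
are treated at once, assuming only positive and finite Kullback--Leibler
numbers.
\end{abstract}

\section{Introduction}

In quickest change detection (QCD), a stopping rule should react soon after the
law of the data changes, and rarely before. Lorden's minimax formulation
\cite{Lorden} measures the two requirements by a worst-case expected delay and
by the mean time to false alarm (MTFA). The standard route to first-order
optimality is that of Lai \cite{Lai}: a change of measure bounds the delay of
every rule from below, and a partition of the data into blocks bounds the delay
of the proposed rule from above.

Several works deal with a post-change law that varies in time. In \cite{ZFV},
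the change passes through transient phases of unknown durations, and the
weighted dynamic CuSum (WD-CuSum) test is shown to be asymptotically optimal.
In \cite{LTV}, non-stationary post-change data are analyzed through their
cumulative Kullback--Leibler (KL) divergence. In \cite{RMV}, an anomaly of
fixed size moves along an unknown path, and a mixture CuSum test is shown to be
exactly optimal for homogeneous sensors.

An anomaly that both moves and grows was studied by Rovatsos, Veeravalli,
Towsley and Swami \cite{RVTS}. Their proof has two layers. First, truncation
and a series of inductions over time relate the worst-path delay to the delay
in a model with random anomaly locations. Second, the false alarm bound and
both delay bounds for that model are imported from \cite{ZFV}, where the upper
bound requires a block partition adapted to the phases and a separate argument
for each scaling regime. In both layers the delay analysis is written out for a
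single transient phase.

In this work we prove the main theorem of \cite{RVTS} directly, for any number
of phases. We expand the test statistic as a maximum over sequences of phases.
Keeping only the true sequence and applying a Chernoff bound gives the upper
bound on the delay, with no blocks and no distinction between regimes.
Replacing the maximum by a sum leads to the false alarm bound. The lower bound
uses a single finite window of observations, on which the comparison with
random locations is just a finite average.

The ingredients have the following sources. The use of symmetry and of
averaging over paths is from \cite{RVTS}. Reading the weights of the test as
probabilities is from \cite{ZFV}. The change of measure is Lai's \cite{Lai},
and we track cumulative KL divergence as in \cite{LTV}. The maximal inequality
in our false alarm proof is of demimartingale type \cite{NW}. It adapts an
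argument of Ming, Ramdas, Shen, Wang and Waudby-Smith
\cite[Theorem~3.3]{MRSWW}, whose result for elementary symmetric polynomials
corresponds to a single time instant here. Positive association has been used
before to bound run lengths, for example in \cite{BH}. All of these steps are
proved below.

\section{Problem Model}\label{sec:model}

We use the model of \cite{RVTS}. Fix $1\le m\le n\le L$ and let
$K\triangleq n-m+1$. At time $k\ge1$, sensor $\ell\in[L]=\{1,\dots,L\}$
observes $X_\ell[k]$. Write $\bm X[k]$ for the vector of these observations and
$\mathcal F_k=\sigma(\bm X[1],\dots,\bm X[k])$.

An anomaly appears at time $\nu$ and passes through phases $1,\dots,K$. Phase
$i<K$ lasts $d_i\ge0$ steps, and $d_K\triangleq\infty$. The phase at time
$\nu+t-1$ is therefore
\[
\phi(t)\triangleq\min\{i: d_1+\dots+d_i\ge t\},\qquad t\ge1 .
\]
At each time $k$ in phase $i$, the anomaly occupies a set $S[k]\subseteq[L]$ of
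$m+i-1$ sensors. The changepoint $\nu$, the durations
$\bm d=(d_1,\dots,d_{K-1})$ and the trajectory $\bm S=\{S[k]\}$ are
deterministic and unknown. All observations are independent, with density $f$
at occupied sensors and $g$ elsewhere. Denote their law by
$\PP^{\bm S}_{\nu,\bm d}$, and by $\PP_\infty$ when there is no anomaly.

The worst-path delay of a stopping time $\tau\ge1$ is
\begin{equation}\label{eq:wadd}
\WADD(\tau)\triangleq\sup_{\bm S}\,\sup_{\nu\ge1}\,\operatorname{ess\,sup}\,
\E^{\bm S}_{\nu,\bm d}[\tau-\nu+1\mid\mathcal F_{\nu-1},\,\tau\ge\nu],
\end{equation}
where the expectation is read as $1$ if $\{\tau\ge\nu\}$ is a null event. It is
to be minimized over
$\mathcal C_\gamma\triangleq\{\tau:\E_\infty[\tau]\ge\gamma\}$.

If instead the occupied sets are drawn uniformly at random, independently over
time, we obtain a law $\overline{\PP}_{\nu,\bm d}$ under which $\bm X[k]$ has a
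mixture density $\overline p^{(i)}$ in phase $i$. With
$Y_\ell[k]\triangleq f(X_\ell[k])/g(X_\ell[k])$, the likelihood ratio of
$\overline p^{(i)}$ to the pre-change density, and its KL number, are
\begin{equation}\label{eq:lr}
\Lambda_i[k]\triangleq\binom{L}{m+i-1}^{-1}
\sum_{\substack{A\subseteq[L]\\|A|=m+i-1}}\ \prod_{\ell\in A}Y_\ell[k],
\qquad
I_i\triangleq\E_{\overline p^{(i)}}\big[\log\Lambda_i[k]\big].
\end{equation}
We index KL numbers by phase. The theorem in \cite{RVTS} indexes them by
anomaly size, so our $I_i$ is written $I_{m+i-1}$ there. As in \cite{ZFV}, and
implicitly in \cite{RVTS}, we assume $0<I_i<\infty$. In particular,
$\E_\infty[Y_\ell[k]]=1$.

\section{Mixture-WD-CuSum Algorithm}\label{sec:alg}

Let $\rho_0=1$, $\rho_K=0$ and $\rho_1,\dots,\rho_{K-1}\in(0,1)$, and put
\[
q(j,i)\triangleq(1-\rho_i)\prod_{r=j}^{i-1}\rho_r,\qquad 0\le j\le i\le K .
\]
In exponential form, the recursion of \cite{RVTS} reads
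\begin{equation}\label{eq:rec}
e^{\Omega^{(i)}[k]}=\max_{0\le j\le i}\
e^{\Omega^{(j)}[k-1]}\,q(j,i)\,\Lambda_i[k],\qquad 1\le i\le K,
\end{equation}
with boundary values $\Omega^{(0)}[k]=0$ for all $k$ and $\Omega^{(j)}[0]=0$
for all $j$. The statistic and the stopping time are
\begin{equation}\label{eq:stop}
W[k]\triangleq\max\{0,\Omega^{(1)}[k],\dots,\Omega^{(K)}[k]\},\qquad
\tau_W\triangleq\inf\{k\ge1:W[k]\ge b\}.
\end{equation}

Substitute \eqref{eq:rec} into itself until a boundary value $\Omega^{(j)}[u]$
is reached. We call $(u,j)$ an \emph{origin}, and list the $k+K$ origins in the
order
\begin{equation}\label{eq:origins}
(k-1,0),\ (k-2,0),\ \dots,\ (0,0),\ (0,1),\ \dots,\ (0,K).
\end{equation}
The substitution gives
\begin{equation}\label{eq:paths}
\max_{1\le i\le K}e^{\Omega^{(i)}[k]}
=\max_{(u,j)}\ \max_{j=i_u\le i_{u+1}\le\dots\le i_k}\
\prod_{t=u+1}^{k}q(i_{t-1},i_t)\,\Lambda_{i_t}[t],
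\end{equation}
where $i_{u+1},\dots,i_k$ range over $\{1,\dots,K\}$. This identity is all that
we use about the recursion.

\section{Main Results}\label{sec:main}

We state three lemmas, indicate why they hold, and combine them into the
theorem. Complete proofs are in the Appendix. Throughout, $b=\log\gamma$. The
first lemma says that the conditional probability of a false alarm never
exceeds $1/\gamma$.

\begin{lemma}\label{lem:fa}
For all $\gamma>1$, all $\rho_1,\dots,\rho_{K-1}\in(0,1)$ and all $k\ge1$,
\[
\PP_\infty(\tau_W=k)\le\gamma^{-1}\,\PP_\infty(\tau_W\ge k).
\]
\end{lemma}

\begin{proof}[Proof sketch]
For each origin, the sum of the products in \eqref{eq:paths} is the likelihood
ratio of a random anomaly. These anomalies can be coupled to be nested along
\eqref{eq:origins}, and this gives $\PP_\infty(W[k]\ge b)\le1/\gamma$. Since
$W$ is monotone in the $Y_\ell[t]$, conditioning on the absence of an earlier
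alarm can only lower this probability.
\end{proof}

For the delay bounds, $\bm d$ and the $\rho_i$ may depend on $\gamma$. The
scaling of the durations assumed in \cite{RVTS} is that, as $\gamma\to\infty$,
\begin{equation}\label{eq:scale}
\frac{d_iI_i}{\log\gamma}\to c_i\in[0,\infty],\qquad 1\le i<K .
\end{equation}
Put $c_K\triangleq\infty$, $h\triangleq\min\{j:c_1+\dots+c_j\ge1\}$ and
\begin{equation}\label{eq:theta}
\theta\triangleq\sum_{i=1}^{h-1}\frac{c_i}{I_i}
+\frac{1-\sum_{i=1}^{h-1}c_i}{I_h}.
\end{equation}
To first order, $\theta b$ is the number of post-change samples needed for the
KL numbers to add up to $b$.

\begin{lemma}\label{lem:lower}
If \eqref{eq:scale} holds, then
$\inf_{\tau\in\mathcal C_\gamma}\WADD(\tau)\ge(\theta-o(1))\log\gamma$.
\end{lemma}

\begin{proof}[Proof sketch]
Let $N=\lceil xb\rceil$ with $x<\theta$. Every $\tau\in\mathcal C_\gamma$ has a
window of length $N$ with conditional false alarm probability at most
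$N/\gamma$. Under a randomly placed anomaly that starts with this window, the
likelihood ratio of the window is, with high probability, at most $\gamma^a$
for some $a<1$. An alarm in the window therefore remains unlikely.
\end{proof}

The matching upper bound requires that, as $\gamma\to\infty$,
\begin{equation}\label{eq:rho}
\rho_i\to0\quad\text{and}\quad\frac{-\log\rho_i}{\log\gamma}\to0,
\qquad 1\le i<K .
\end{equation}

\begin{lemma}\label{lem:upper}
If \eqref{eq:scale} and \eqref{eq:rho} hold, then
$\WADD(\tau_W)\le(\theta+o(1))\log\gamma$.
\end{lemma}

\begin{proof}[Proof sketch]
By \eqref{eq:paths}, $W$ is at least the log-likelihood ratio along the true
phases, less a negligible penalty. The reciprocal of a likelihood ratio has
post-change mean at most one, so a Chernoff bound applies without further
assumptions. It shows that the delay has a geometric tail beyond $xb$, for any
$x>\theta$.
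\end{proof}

Together the lemmas give the main theorem of \cite{RVTS}.

\begin{theorem}\label{thm:main}
For the model of Sec.~\ref{sec:model} and the test
\eqref{eq:rec}--\eqref{eq:stop} with $b=\log\gamma$, the following hold.

i) For every $\gamma>0$ and all $\rho_1,\dots,\rho_{K-1}\in(0,1)$, we have
$\E_\infty[\tau_W]\ge\gamma$.

ii) If \eqref{eq:scale} and \eqref{eq:rho} hold, then as $\gamma\to\infty$,
\[
\inf_{\tau\in\mathcal C_\gamma}\WADD(\tau)\sim\WADD(\tau_W)\sim
\log\gamma\left(\sum_{i=1}^{h-1}\frac{c_i}{I_i}
+\frac{1-\sum_{i=1}^{h-1}c_i}{I_h}\right).
\]
\end{theorem}

\section{Discussion}

The initial values in \eqref{eq:rec} matter for part i). The WD-CuSum statistic
of \cite[eq.~(26)]{ZFV} corresponds to $\Omega^{(j)}[0]=-\infty$ for $j\ge1$.
For that version, Lemma~\ref{lem:fa} can be replaced by the usual optional
stopping argument (cf.\ \cite[Remark~2]{ZFV}). Indeed, the rows of $q$ sum to
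one, so $R_k=\sum_{i\ge1}e^{\Omega^{(i)}[k]}$ satisfies $R_0=0$ and
$\E_\infty[R_k\mid\mathcal F_{k-1}]\le R_{k-1}+1$. Hence
$\gamma\,\PP_\infty(\tau_W\le k)\le\E_\infty[\tau_W]$ for all $k$, which gives
$\E_\infty[\tau_W]\ge\gamma$.

The values $\Omega^{(j)}[0]=0$ specified in \cite{RVTS} give the later phases a
head start, and with them part i) fails for general transient models. For
example, let the pre-change law be uniform on $\{1,2\}$, let phase
$i\in\{1,2\}$ be the point mass at $i$, and let $\rho_1=1/4$. Then
$e^{W[1]}\ge3/2$ always, so for $\gamma=3/2$ the test stops at time $1$. A
proof of part i) as stated must therefore use the structure of the network
model. Lemma~\ref{lem:fa} does so through the growth of the anomaly. It also
gives more than the mean: under $\PP_\infty$, $\tau_W$ stochastically dominates
a geometric random variable with mean $\gamma$.

\section{Appendix}

For the false alarm bound we use Harris' inequality \cite{Harris,EPW}: if $U$
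and $V$ are nonnegative, coordinatewise nondecreasing functions of finitely
many independent real random variables, then
\begin{equation}\label{eq:harris}
\E[UV]\ge\E[U]\,\E[V].
\end{equation}
An event is called \emph{increasing} if its indicator is such a function.

\begin{proof}[Proof of Lemma~\ref{lem:fa}]
Fix $k$. Under $\PP_\infty$, the array $Y=(Y_\ell[t])_{\ell\le L,\,t\le k}$ has
independent nonnegative entries of mean one. For a set $A$ of sensor--time
pairs, write $Y_A\triangleq\prod_{(\ell,t)\in A}Y_\ell[t]$.

\emph{Step 1: nested anomalies.} For each $t\le k$, draw a uniformly random
ordering of the sensors, and toss coins labeled $0,\dots,K$, where coin $i$
shows heads with probability $\rho_i$. All these draws are independent of each
other and of $Y$.

For the $r$-th origin $(u,j)$ in \eqref{eq:origins}, set $i_u=j$. For
$u<t\le k$, let $i_t$ be the smallest label $i\ge i_{t-1}$ whose coin at time
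$t$ shows tails. This is a Markov chain with transition probabilities $q$. Let
$A_r$ consist of the pairs $(\ell,t)$, $u<t\le k$, such that $\ell$ is among
the first $m+i_t-1$ sensors in the ordering at time $t$. At time $u$ the chain
of the next origin is in a state at least $j$, and the update rule preserves
order. Hence $A_r\subseteq A_{r+1}$.

Let $M_r\triangleq\E_\infty[Y_{A_r}\mid Y]$, which has mean one. Averaging over
the orderings, by \eqref{eq:lr}, and then over the coins shows that $M_r$ is
the sum of the products in \eqref{eq:paths} that belong to the $r$-th origin.
The events $B_r\triangleq\{\max_{s\le r}M_s\ge\gamma\}$ are increasing in $Y$,
and since $b>0$,
\[
\{W[k]\ge b\}\subseteq B_{k+K}.
\]

\emph{Step 2: a maximal inequality.} For fixed sets $A\subseteq A'$ and an
increasing event $B$, \eqref{eq:harris} gives
\[
\E_\infty[Y_{A'}\one_B]\ge\E_\infty[Y_{A'\setminus A}]\,\E_\infty[Y_A\one_B]
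=\E_\infty[Y_A\one_B].
\]
Averaging over $(A,A')=(A_{r-1},A_r)$ yields
$\E_\infty[M_r\one_{B_{r-1}}]\ge\E_\infty[M_{r-1}\one_{B_{r-1}}]$. With
$B_0=\emptyset$ and $M_0=1$, this also holds for $r=1$. Therefore
\[
\gamma\,\PP_\infty(B_r\setminus B_{r-1})
\le\E_\infty[M_r\one_{B_r\setminus B_{r-1}}]
\le\E_\infty[M_r\one_{B_r}]-\E_\infty[M_{r-1}\one_{B_{r-1}}].
\]
Summing over $r$ gives $\gamma\,\PP_\infty(B_{k+K})\le\E_\infty[M_{k+K}]=1$.
Thus $\PP_\infty(W[k]\ge b)\le1/\gamma$.

\emph{Step 3: no earlier alarm.} By \eqref{eq:paths}, the events
$\{W[k]\ge b\}$ and $\{\tau_W<k\}$ are increasing in $Y$. By
\eqref{eq:harris},
\[
\PP_\infty(\tau_W=k)=\PP_\infty(W[k]\ge b,\ \tau_W\ge k)
\le\PP_\infty(W[k]\ge b)\,\PP_\infty(\tau_W\ge k),
\]
and Step 2 completes the proof.
\end{proof}

Both delay bounds concern the log-likelihood ratio along the true phases and
its mean,
\[
Z_t\triangleq\sum_{s=1}^t\log\Lambda_{\phi(s)}[\nu+s-1],\qquad
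J(t)\triangleq\sum_{s=1}^tI_{\phi(s)} .
\]
Since $\Lambda_i$ is symmetric in the sensors, $\log\Lambda_i$ has the same law
whichever $m+i-1$ sensors are occupied, and so also under $\overline p^{(i)}$.
Let $\xi_i$ have this law. Then $\E[\xi_i]=I_i$, and $\E[e^{-\xi_i}]\le1$
because $\Lambda_i$ is the likelihood ratio of $\overline p^{(i)}$. Under every
$\PP^{\bm S}_{\nu,\bm d}$, and under $\overline{\PP}_{\nu,\bm d}$, the
increments of $Z$ are thus independent copies of
$\xi_{\phi(1)},\xi_{\phi(2)},\dots$, and they are independent of
$\mathcal F_{\nu-1}$. We write $\PP$ for this common law of $Z$, which depends
on neither $\nu$ nor $\bm S$.

Let $\sigma_i\triangleq\sum_{j\le i}c_j/I_j$, so that $\sigma_0=0$ and
$\sigma_K=\infty$, and define
\[
F(x)\triangleq\sum_{i=1}^KI_i\big(\min\{x,\sigma_i\}-\min\{x,\sigma_{i-1}\}\big),
\qquad x\ge0 .
\]
This function is continuous, with slope $I_i$ on $(\sigma_{i-1},\sigma_i)$. It
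is therefore strictly increasing, and $F(\theta)=1$ by \eqref{eq:theta}. For
fixed $x>0$ and $N\triangleq\lceil xb\rceil$ we have, as $\gamma\to\infty$,
\begin{equation}\label{eq:lln}
J(N)/b\to F(x),\qquad Z_N/b\to F(x)\quad\text{in probability}.
\end{equation}
To see this, let $N_i$ be the number of $s\le N$ with $\phi(s)=i$. By
\eqref{eq:scale}, $N_i/b\to\min\{x,\sigma_i\}-\min\{x,\sigma_{i-1}\}$, which
gives the first limit. For the second, apply the weak law of large numbers to
each phase for which $N_i/b$ has a positive limit. Any other phase contributes
a sum whose mean absolute value is at most $N_i\,\E|\xi_i|=o(b)$.

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Fix $0<x<\theta$ and $a\in(F(x),1)$, and let $N=\lceil xb\rceil$. For
$\tau\in\mathcal C_\gamma$,
\[
\sum_{\nu\ge1}\PP_\infty(\nu\le\tau<\nu+N)\le N,\qquad
\sum_{\nu\ge1}\PP_\infty(\tau\ge\nu)\ge\gamma .
\]
Hence there is a $\nu$ for which $H=\{\tau\ge\nu\}$ and
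$G=\{\nu\le\tau<\nu+N\}$ satisfy $\PP_\infty(H)>0$ and
$\PP_\infty(G\mid H)\le N/\gamma$.

On $\mathcal F_{\nu+N-1}$, which contains $G$, the law
$\overline{\PP}_{\nu,\bm d}$ is an average of finitely many laws
$\PP^{\bm S}_{\nu,\bm d}$. Each of them gives $H\in\mathcal F_{\nu-1}$ the
probability $\PP_\infty(H)$, and by \eqref{eq:wadd} each satisfies
$\WADD(\tau)\ge N\big(1-\PP^{\bm S}_{\nu,\bm d}(G\mid H)\big)$. Averaging gives
\[
\WADD(\tau)\ge N\big(1-\overline{\PP}_{\nu,\bm d}(G\mid H)\big).
\]
On the same $\sigma$-algebra, $\overline{\PP}_{\nu,\bm d}$ has density
$e^{Z_N}$ with respect to $\PP_\infty$. Splitting $G$ according to whether
$Z_N\le ab$, and using the independence of $Z_N$ and $H$, we get
\[
\overline{\PP}_{\nu,\bm d}(G\mid H)
\le e^{ab}\,\PP_\infty(G\mid H)+\PP(Z_N>ab)
\le N\gamma^{a-1}+\PP(Z_N>ab).
\]
The right side does not depend on $\tau$, and it tends to zero by
\eqref{eq:lln}. Thus
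$\inf_{\tau\in\mathcal C_\gamma}\WADD(\tau)\ge(x-o(1))\,b$. Let
$x\uparrow\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Fix $x>\theta$ and let $N=\lceil xb\rceil$. Choose $\varepsilon>0$ with
$F(x)-2\varepsilon x>1$ and $3\varepsilon\le\min_iI_i$. As $\lambda$ decreases
from $1$ to $0$, the ratio $(e^{-\lambda\xi_i}-1)/\lambda$ decreases from the
integrable variable $e^{-\xi_i}-1$ to $-\xi_i$. By monotone convergence, there
is a $\lambda>0$, not depending on $\gamma$, such that
\begin{equation}\label{eq:mgf}
\E[e^{-\lambda\xi_i}]\le1-\lambda(I_i-\varepsilon)
\le e^{-\lambda(I_i-\varepsilon)},\qquad 1\le i\le K .
\end{equation}

By \eqref{eq:rho}, $\kappa\triangleq-\sum_{i=1}^{K-1}\log\rho_i=o(b)$, and for
large $\gamma$ we have $1-\rho_i\ge e^{-\varepsilon}$ for $1\le i\le K$. In
\eqref{eq:paths}, keep only the origin $(\nu-1,0)$ and the true phases
$\phi(1),\dots,\phi(t)$. Each factor $\rho_i$ occurs at most once in this
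product, so
\[
W[\nu+t-1]\ge Z_t-\varepsilon t-\kappa,\qquad t\ge1 .
\]
Put $\Delta(t)\triangleq J(t)-2\varepsilon t-b-\kappa$. For all $\nu$ and
$\bm S$, Markov's inequality for $e^{-\lambda Z_t}$ and \eqref{eq:mgf} give
\[
\PP^{\bm S}_{\nu,\bm d}(\tau_W-\nu+1>t\mid\mathcal F_{\nu-1},\,\tau_W\ge\nu)
\le\PP(Z_t<b+\kappa+\varepsilon t)\le e^{-\lambda\Delta(t)} .
\]
By \eqref{eq:lln}, $\Delta(N)/b\to F(x)-2\varepsilon x-1>0$. Moreover, $\Delta$
increases by at least $\varepsilon$ at each step. Hence, for large $\gamma$,
$\Delta(t)\ge\varepsilon(t-N)$ for all $t\ge N$. Summing the tail probabilities
over $t\ge0$, with the first $N$ bounded by one, gives
\[
\WADD(\tau_W)\le N+\frac{1}{1-e^{-\lambda\varepsilon}}=xb+O(1).
\]
Let $x\downarrow\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
i) For $\gamma\le1$ the claim holds because $\tau_W\ge1$. For $\gamma>1$,
Lemma~\ref{lem:fa} gives $\PP_\infty(\tau_W>k)\ge(1-1/\gamma)^k$, and summing
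over $k\ge0$ gives $\E_\infty[\tau_W]\ge\gamma$.

ii) By i), $\tau_W\in\mathcal C_\gamma$. Lemmas~\ref{lem:lower} and
\ref{lem:upper} then give
\[
(\theta-o(1))\log\gamma\le\inf_{\tau\in\mathcal C_\gamma}\WADD(\tau)
\le\WADD(\tau_W)\le(\theta+o(1))\log\gamma ,
\]
which is the claim, since $0<\theta<\infty$.
\end{proof}

\end{document}
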